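# GRAPHS WITH AN APPROXIMATE FIXED ORDER PROPERTY: UNIVERSAL TRAVELING SALESMAN TOURS IN BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herer and Penn determined the graphs in which, whatever the edge lengths, one ordering of the vertices induces an optimal Steiner tour of every subset. We study the approximate form of this property. We prove that every connected $n$-vertex graph of treewidth at most $k$, with arbitrary positive lengths, has a single ordering that induces on every subset a tour at most $C_k^{\log^* n}$ times the optimum. The best previous bound for fixed $k$ was $O(\log n)$. It follows that a minor-closed class has orderings of this quality if and only if it excludes a planar graph. We leave open whether the factor can be made independent of $n$.

A distributor whose set of customers changes from day to day would like to fix one route and simply skip the customers who need no visit. Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices, positive edge lengths and shortest path distance $d$. For $S\subseteq V$, let $T(S)$ be the length of a shortest closed walk through $S$. Given a linear order $\prec$ on $V$, let $T_\prec(S)$ be the length of the closed tour that visits $S$ in that order along shortest paths. The *ratio* of $\prec$ is the maximum of $T_\prec(S)/T(S)$ over all $S$ with $|S|\ge2$. Let $\alpha(G)$ be the supremum, over all lengths, of the best ratio of an order. A central warehouse may be included in $S$, so it needs no separate treatment.

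Herer and Penn [HP95] call the existence of an order of ratio one the *fixed order property*. Their results show that $\alpha(G)=1$ exactly when $G$ is naturally submodular, that is, when each block of $G$ is outerplanar or $K_4$. Deĭneko, Rudolf and Woeginger [DRW98] settled the corresponding question for a given distance matrix.

Finding an order of small ratio is the universal traveling salesman problem [PB89], [JLN+05]. For general graphs the ratio $O(\log^2 n)$ is attainable [GHR06], and $\Omega(\log n)$ may be necessary [GKSS10]. Grids require $\Omega((\log n/\log\log n)^{1/6})$ [HKL06], while hyperbolic graphs of bounded degree have orders of bounded ratio [EM23]. For treewidth $k$, the best published bound we know is $\mathrm{poly}(k)\log n$, due to Filtser et al. [FFI+24]. That bound also holds for universal Steiner trees, where the logarithm is unavoidable already in treewidth two [IW91].

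In this paper we replace $\log n$ by $C_k^{\log^*n}$, where $\log^*n$ is the number of binary logarithms needed to bring $n$ down to at most one. This function grows more slowly than every fixed iterate of the logarithm. One order serves all subsets simultaneously. The result is an existence theorem: we make no claim about running time, and $C_k$ is very large.

The order is obtained by cutting the graph repeatedly along level sets of Lipschitz functions, in the spirit of Cheeger and Kleiner [CK13]. Bounded treewidth lets us choose these functions to be monotone along most of any tour. The analysis uses stopping-time arguments of the kind developed by Jones [J89] and by David and Semmes [DS91]. Our lists ordered by seniority resemble those of Safra [S88]. Lemma 2 is related to the tree-ordered nets of [FFI+24] and to clustering by shifted distances [MPX13].

A connected graph of treewidth at most $k\ge1$ has an *elimination tree*. This is a rooted tree on $V$ in which every edge of $G$ joins a vertex to one of its ancestors, and which has the following property. If $D_v$ is the set of descendants of $v$, then the set $N_v$ of vertices outside $D_v$ with a neighbor in $D_v$ has at most $k$ elements. Each vertex counts as its own ancestor and descendant, and we put $B_v=N_v\cup\{v\}$. A connected set $U$ has a highest vertex $\mathrm{top}(U)$, and $U\subseteq D_{\mathrm{top}(U)}$. If $a$ is an ancestor of $v$ and $x\in D_v$, then

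$$d(a,x)=\min_{b\in B_v}\big(d(a,b)+d(b,x)\big).\tag{1}$$

When $a\ne v$, we may replace $B_v$ by $N_v$. Balls are closed, and hence connected. Diameters are measured with $d$. Constants in $O(\cdot)$ depend only on $k$. A *tile* is an interval $J=[i2^h,(i+1)2^h]$ with integers $i,h\ge0$, and $|J|$ is its length.

## 1. Characterization of classes with an approximate fixed order

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs, and let $G$ range over its connected members with $n\ge2$ vertices. The following conditions are equivalent:*

**fixed order:** *There is a constant $C$ such that $\alpha(G)\le C^{\log^*n}$.*

**weak fixed order:** *$\alpha(G)=o\big((\log n/\log\log n)^{1/6}\big)$.*

**minor:** *Some planar graph does not belong to $\mathcal G$.*

**decomposition:** *The graphs in $\mathcal G$ have bounded treewidth.*

*In particular, for every $k$ there is a constant $C_k$ such that $\alpha(G)\le C_k^{\log^*n}$ for all connected graphs of treewidth at most $k$.*

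The work lies in the last assertion, which follows from six lemmas. Lemmas 1–3 construct the order, and Lemmas 4–6 bound its ratio.

**Lemma 1.** *It suffices to prove the last assertion of Theorem 1 for unit lengths.*

*Proof.* Frank and Tardos [FT87] prove the following. For every rational vector $w\in\mathbb Q^E$ and positive integer $N$, there is an integer vector $\bar w$ with $\|\bar w\|_\infty\le2^{4|E|^3}N^{|E|(|E|+2)}$ such that $w\cdot b$ and $\bar w\cdot b$ have the same sign for all integer vectors $b$ with $\|b\|_1<N$. This extends to real $w$, since some rational vector has the same signs.

Apply it to the lengths with $N=2n^3+1$. Shortest paths and optimal tours are preserved, and so is each inequality $T_\prec(S)\le aT(S)$ with an integer $1\le a\le n$. No order has ratio above $n$, so we may use $\bar w$. Now subdivide the edges into unit edges. The treewidth does not increase, and $\log^*$ of the number of vertices increases by $O(1)$. An order of the subdivided graph restricts to $V$ without increasing its ratio. $\square$

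From now on $G$ has unit lengths and a fixed elimination tree. Put $q=(k+1)(6k+11)$.

**Definition.** A function $\beta:V\to\mathbb R$ is *tame* on a connected set $U$ if, for all $x,y\in U$,
$$|\beta(x)-\beta(y)|\le\max_{b\in B_{\mathrm{top}(U)}}|d(b,x)-d(b,y)|.$$

By (1), the distance from any ancestor of $\mathrm{top}(U)$ is tame on $U$.

**Lemma 2.** *For every $\rho>0$ there are $q$ families of functions $V\to[0,\rho]$, called $\rho$-bumps, with the following properties.*

(a) *Each bump is 1-Lipschitz, is tame on every connected set of diameter at most $\rho$, and has support of diameter at most $q\rho$.*

(b) *Bumps in the same family have disjoint supports.*

(c) *At every vertex some bump has value $\rho$.*

*Proof.* We attach a list of ancestors to each vertex. The *score* at $x$ of the $i$th entry $z$ of a list is $s_i(x)=d(z,x)+4\rho i$. To form the list of $v$, append $v$ to the list of its parent, or to the empty list if $v$ is the root. For each $b\in B_v$ keep one entry of least score at $b$. Delete the other entries and renumber. The resulting list has at most $k+1$ entries.

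Let $\Phi_v(x)$ be the least score at $x$ in the list of $v$. If $x\in D_v$, then by (1) some entry of least score at $x$ survives the deletion. Hence $\Phi_v(x)$ does not increase as $v$ descends toward $x$. Also $\Phi_v(v)\le4(k+2)\rho$.

Call $v$ *$i$-fresh* if its list has at least $i$ entries and its first $i$ entries are not the first $i$ entries of its parent's list. For such a $v$ and an integer $0\le h\le6k+10$, define a bump in family $(i,h)$ as follows. It vanishes outside $D_v$. On $D_v$ it is the minimum of
$$d(x,N_v)-\rho,\quad (6k+11)\rho-s_i(x),\quad \tfrac12\big(s_j(x)-s_i(x)\big)\ \ (j<i),\quad 2\rho-|\Phi_v(x)-h\rho|,$$
truncated to $[0,\rho]$.

Each term is 1-Lipschitz, and the first term makes the bump 1-Lipschitz across the boundary of $D_v$. The second term bounds the diameter of the support. Let $U$ be connected, of diameter at most $\rho$. If $U\not\subseteq D_v$, the bump vanishes on $U$. Otherwise every term is tame on $U$. This proves (a).

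Suppose that $x$ lies in the supports of two bumps of family $(i,h)$, belonging to $v$ and to a proper descendant $v'$. Let $w$ be the first vertex on the tree path from $v$ to $v'$ at which one of the first $i$ entries of the list of $v$ is deleted. Since $s_j(x)>s_i(x)$ for $j<i$, a surviving entry of least score at $x$ has position at least $i$ before this deletion. It therefore moves forward, and $\Phi_{v'}(x)\le\Phi_w(x)\le\Phi_v(x)-4\rho$. But $\Phi_v(x)$ and $\Phi_{v'}(x)$ both differ from $h\rho$ by less than $2\rho$. This contradiction proves (b).

Given $x$, let $t$ be the top of the ball of radius $2\rho$ about $x$. Then $\Phi_t(x)\le(4k+10)\rho$. In the list of $t$, choose $i$ minimizing $s_i(x)+2\rho i$. We get $s_i(x)\le(6k+10)\rho$, and $s_j(x)-s_i(x)\ge2\rho$ for $j<i$. Let $v$ be the lowest $i$-fresh ancestor of $t$. Its first $i$ entries are those of $t$, and $d(x,N_v)>2\rho$. Taking $h$ nearest to $\Phi_v(x)/\rho$ proves (c). $\square$

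By (b), a nonnegative combination of the bumps of one family is the maximum of its terms. If its coefficients are at most $\omega$, it is therefore $\omega$ times a function with the Lipschitz and tameness properties in (a).

We now fix constants depending only on $k$:
$$\Lambda=200(k+1)^2,\qquad \delta_i=\Lambda^{i-k-2}\ \ (1\le i\le k+1),\qquad \varepsilon=\delta_1/40,\qquad m=(6/\varepsilon+1)^k,$$
$$P=2^{2km+1}-1,\qquad \tau_1=1/10,\qquad \tau_{p+1}=(\tau_p/10)^{m+1},\qquad \tau=\tau_{P+1},$$
$$c=\tau/8,\qquad \eta=\tau/100,\qquad A=1000/\tau,\qquad \kappa=c/(400q),\qquad \theta=\kappa/(4K).$$
Here $K$ is a power of two with $K\ge\max(2q,2/\delta_1)$.

Let $r_0$ be the least power of $K$ that is at least the diameter of $G$, and put $r_j=r_0K^{-j}$. We stop at the first $j$ with $r_j<1$. We shall construct nested partitions of $V$ into *cells*. A cell $X$ of level $j$ has *scale* $r(X)=r_j$ and diameter at most $r_j$. Cells of different levels are regarded as distinct. The only cell of level zero is $V$, and the last cells are single vertices. Ordering the children of every cell gives an order $\prec$ in which all cells are intervals.

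Each cell $X$, of scale $r$, carries the following data.

*The ball.* Choose $o_X\in X$. Let $W_X$ be the ball of radius $Ar$ about $o_X$, and put $t_X=\mathrm{top}(W_X)$. The ball of a child lies in the ball of its parent, so $t_X$ descends as the cells get smaller.

*The list.* The list $L_X$ consists of proper ancestors of $t_X$, from highest to lowest. It is empty at level zero. If $X$ has parent $X^-$, its *candidates* are the entries of $L_{X^-}$, followed by the vertices of the tree path from $t_{X^-}$ to $t_X$, with $t_X$ omitted. The *type* of a candidate $a$ is the vector
$$\left(\left\lfloor\frac{\min\{d(a,b)+d(b,o_X)-d(a,o_X),\ 6r\}}{\varepsilon r}\right\rfloor\right)_{b\in N_{t_X}}.$$
Keep the first candidate of each type, so that $|L_X|\le m$. On the ball of radius $3r$ about $o_X$, the truncation at $6r$ does not affect the minimum in (1). Hence, for candidates $a,a'$ of the same type and $x,y$ in that ball,

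$$\big|\,[d(a,y)-d(a,x)]-[d(a',y)-d(a',x)]\,\big|\le2\varepsilon r.\tag{2}$$

*The position.* The *test values* of $X$ are the numbers $|d(a,b)-d(a,o_X)|/d(b,o_X)$ with $a\in L_X$ and $b\in N_{t_X}$. A position $p\in\{1,\dots,P\}$ is *occupied* if some test value lies in $[\tau_{p+1}/4,\,4\tau_p]$. At most $2km$ positions are occupied. Keep them in a queue, obtained from the parent's queue by deleting vacated positions and appending new ones.

Start with the interval $\{1,\dots,P\}$ and go through the queue. Whenever a position lies in the current interval, remove it and keep the larger side, taking the left side in a tie. The final interval is nonempty. Its least element $p_X$ is unoccupied. The side of an occupied position $p$ on which $p_X$ lies depends only on the positions ahead of $p$ in the queue. Consequently:

(3) *Along a descending chain of cells in which $p$ stays occupied, $p_X$ passes from one side of $p$ to the other at most $2km$ times.*

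*The guide.* If $L_X=(a_1,a_2,\dots)$ and $p=p_X$, put
$$f_X=\sum_l(\tau_p/10)^l\,d(a_l,\cdot).$$
This function is 1-Lipschitz, and it is tame on every connected subset of $W_X$.

**Lemma 3.** *The children of the cells can be chosen and ordered so that the following hold.*

(a) *Every cell has diameter at most its scale.*

(b) *If $x,y\in X$ and $f_X(y)-f_X(x)\ge c\,d(x,y)$, then the child of $X$ containing $x$ equals or precedes the child containing $y$.*

(c) *Every ball of radius $\kappa r$ meets at most $M=2^{O(\log^*n)}$ cells of scale $r$.*

*Proof.* Put $\rho_j=r_j/q$ and $s_j=c\rho_j/100$. Let $X$ have level $j-1$. Let $\beta_i$ be the sum of the $i$th family of $\rho_j$-bumps, and let $\beta_0=0$. We give $X$ the *cutting functions of level $j$*
$$\varphi_i=f_X+\tfrac c4\beta_i+\pi_i\qquad(0\le i\le q).$$
The perturbations $\pi_i$, chosen below, are $(c/100)$-Lipschitz and take values in $[0,s_j]$.

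Sort the vertices of $X$ lexicographically by the vector $(\lfloor\varphi_i/s_j\rfloor)_i$. Within a class of equal vectors, join two vertices if their distance is at most $\rho_j/2$. The resulting components are the children of $X$. Children from the same class are ordered arbitrarily.

On a class, each $\beta_i$ varies by at most $16s_j/c<\rho_j/5$. By Lemma 2(c), some $\beta_i$ is therefore at least $4\rho_j/5$ on the whole class. A step of length at most $\rho_j/2$ within the class cannot pass from one bump of that family to another. Thus each child lies in the support of one bump, which proves (a).

In the situation of (b), every $\varphi_i$ increases by at least $c\,d(x,y)/2$ from $x$ to $y$. Either the vector of $y$ is lexicographically larger, or the vectors agree. In the second case $d(x,y)<2s_j/c<\rho_j/2$, so $x$ and $y$ lie in the same child. This proves (b).

We now choose the perturbations. Let $b_0$ be a sufficiently large power of two, depending on $k$, and put
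$$b_{\nu+1}=2^{\,b_\nu/4^{q+2}}.$$
For each level $h$ divisible by $b_\nu$ there is a *round* $(\nu,h)$. Its participants are the cutting functions whose level $j$ satisfies $b_\nu\le h-j<b_{\nu+1}$. In this round put $\omega_1=b_{\nu+1}^{-2}$ and $\omega_{i+1}=\omega_i^4$, so that $\omega_{q+1}=2^{-b_\nu/8}$. For $i=1,\dots,q$ in turn, each participant receives a term $\lambda\beta$ for each $\rho_h$-bump $\beta$ of family $i$. The coefficient $\lambda$ depends on the participant and on $\beta$, and is a multiple of $\omega_{i+1}$ in $[0,\omega_i)$.

Over all its rounds, a function receives coefficient bounds totaling at most $\sum_\nu2/b_{\nu+1}\le c/100$. This gives the promised bounds on the perturbations. We finish one cutting function at a time, taking its rounds in increasing order of $h$. Its *predecessors* are the cutting functions of the cells above its own, and the earlier functions of its own cell. They have already been finished.

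**Claim 3.1.** *The coefficients can be chosen with the following property. Let $v$ be within distance $r_{h'}$ of a cell $Y$ of level $h'\ge h+b_\nu$. Among the participants $\varphi$ of round $(\nu,h)$ that belong to cells above $Y$, at most $3(k+q+1)$ have $\varphi(v)$ within $r_{h'}$ of $s_j\mathbb Z$, where $j$ is the level of $\varphi$.*

*Proof.* Write $\rho=\rho_h$ and fix a $\rho$-bump $\beta$ of family $i$. Fix a ball $U$ of radius $r_h$ containing its support. Partition the set $\{\beta=\rho\}$ into *boxes* by rounding the following quantities to multiples of $\omega_{i+1}\rho$: the distances to the vertices of $B_{\mathrm{top}(U)}$, and the sums of the first $i-1$ families of $\rho$-bumps. There are at most $(2q/\omega_{i+1})^{k+q+1}\le\omega_i^{-5(k+q+1)}$ boxes.

Consider a participant belonging to a cell $X$. If $U\not\subseteq W_X$, take $\lambda=0$. Otherwise $U$ also lies in the balls of all cells above $X$. Let $\psi$ be the participant as it stands before family $i$ of this round is added. Say that it *hits* a box if $\psi+\lambda\rho$ is within $4\omega_{i+1}\rho$ of $s_j\mathbb Z$ somewhere in that box.

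The guide and all bumps of earlier levels are tame on $U$, since $K\ge2q$. The bumps of the first $i-1$ families that contain a given vertex carry one of at most $\omega_1/\omega_i$ combinations of coefficients. For each combination, $\psi$ varies by at most $3\omega_{i+1}\rho$ on a box. So at most $12\omega_1/\omega_i$ of the $\omega_i/\omega_{i+1}$ values of $\lambda$ produce a hit on a given box. This is a fraction of at most $12\omega_1\omega_i^2$.

Give a box the weight $\omega_i^{-2t}$ if $t$ participating predecessors hit it. By averaging, we may choose $\lambda$ so that the new hits multiply the total weight by at most $1+12\omega_1$. A chain of cells has at most $(q+1)b_{\nu+1}\le1/(12\omega_1)$ participants. Along a chain, the total weight therefore stays below three times the number of boxes. Hence no box is hit more than $3(k+q+1)$ times.

Now take $v$ as in the claim, and choose $\beta$ with $\beta(v)=\rho$. Then $U\subseteq W_X$ for the cells of all the participants in question. Later families of the round add at most $2\omega_{i+1}\rho$ to a participant. Its later rounds have levels at least $h+b_\nu$, and together add at most $\omega_{q+1}\rho$. Also $r_{h'}\le\omega_{q+1}\rho$. Thus every function counted in the claim hits the box of $v$. This proves the claim.

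To prove (c), let $Q$ be the ball of radius $\kappa r_{h'}$ about $v$, and let $Y$ be a cell of level $h'$ meeting $Q$. Call a cutting function $\varphi$ of level $j$, belonging to a cell above $Y$, *critical* if $\varphi(v)$ is within $r_{h'}$ of $s_j\mathbb Z$.

Only $O(1)$ of the functions above $Y$ have $h'-j<3b_0$. For each $\nu$, take a multiple $h$ of $b_\nu$ in $(h'-2b_\nu,\,h'-b_\nu]$. Every function with $3b_\nu\le h'-j<3b_{\nu+1}$ participates in one of the five rounds $(\nu,\,h-tb_{\nu+1}/2)$ with $0\le t\le4$. Only $O(\log^*n)$ values of $\nu$ occur. By Claim 3.1, there are $O(\log^*n)$ critical functions above $Y$.

On $Q$, the number $\lfloor\varphi/s_j\rfloor$ takes at most two values, and only one if $\varphi$ is not critical. Passing to components never separates vertices of $Q$ at levels up to $h'$, because $2\kappa r_{h'}\le\rho_{h'}/2$. The cells of level $h'$ meeting $Q$ are thus the leaves of a binary decision tree of depth $O(\log^*n)$. $\square$

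We next replace a tour by well-separated walks that are mostly straight. A walk $\gamma$ is parametrized by consecutive integers, starting at zero. A tile $J=[u,v]$ of its parameters is *straight* if $d(\gamma(u),\gamma(v))\ge(1-\varepsilon)|J|$.

**Lemma 4.** *For every closed walk of length $\ell$ there is a family of walks, called strands, whose lengths are powers of two. Each strand has a set of marked parameters, and the following hold.*

(a) *If $u,v$ are marked parameters of $\gamma$, then $|u-v|\le(1+\varepsilon)\,d(\gamma(u),\gamma(v))$.*

(b) *The lengths of all strands and of all their nonstraight tiles sum to $O(\ell)$.*

(c) *The distance between marked vertices of two different strands exceeds the length of the shorter strand.*

(d) *Let $\rho\ge1$ be a power of two smaller than half the diameter of the closed walk. Every vertex of that walk is within $4\rho$ of a marked vertex of a strand of length at least $\rho$.*

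*Proof.* Put $\varepsilon'=\varepsilon/5$. For a subwalk $I$, let $\mathrm{ch}(I)$ be the distance between its ends. We process subwalks recursively, starting with the whole walk.

Let $g$ be the distance from the first vertex of $I$. Call its maximum on $I$ the *radius* of $I$, and let $R_I$ be the largest power of two not exceeding the radius. For $0\le a\le R_I$, let $z_a$ be the first point of $I$ at which $g=a$. Call $[a,b]$ *taut* if $d(z_a,z_b)\le(1+\varepsilon')(b-a)$. Starting from $[0,R_I]$, bisect an interval whenever it has length at least two and both halves are taut. Call the final intervals *links*. Join $z_a$ to $z_b$ by a shortest path for each link $[a,b]$, and mark the ends of these paths. The resulting walk $\Gamma_I$ has length between $R_I$ and $(1+\varepsilon')R_I$, and it satisfies (a) because $g$ is 1-Lipschitz.

Cut $I$ at the ends of the links. The parts to be processed next are as follows.

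- For a link $[a,b]$ of length at least two, cut again at $z_{(a+b)/2}$ and take both parts.
- For a link $[a,a+1]$ whose subwalk reaches distance two from $z_a$, cut at such a point and take both parts. The other unit links are discarded.
- Take the part after $z_{R_I}$, if there is one.

The *defect* of a part is the distance between its ends minus the increase of $g$ along it. Defects are nonnegative. Their sum $E_I$ is the total of $\mathrm{ch}$ over all parts, minus $\mathrm{ch}(I)$. By telescoping, $\sum_IE_I\le\ell$.

When a link of length $\lambda$ is cut in two, its parts have total defect at least $\varepsilon'\lambda/2$, and their values of $\mathrm{ch}$ sum to $\lambda$ plus that defect. For the part after $z_{R_I}$, the value of $\mathrm{ch}$ is $\mathrm{ch}(I)-R_I$ plus its defect. Summing over the parts $I'$ processed next gives
$$R_I+\sum_{I'}\mathrm{ch}(I')\le\mathrm{ch}(I)+3E_I/\varepsilon'.$$
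Hence $\sum_IR_I=O(\ell)$.

Now let $\rho$ run through the powers of two in decreasing order, down to one. Suppose that some $\Gamma_I$ with $R_I\ge\rho$ has a marked vertex farther than $2\rho$ from all marked vertices of the strands chosen so far. Then choose as a new strand a subwalk of $\Gamma_I$ of length $\rho$ containing this point, with the inherited marks. Repeat as long as possible. Properties (a) and (c) follow at once.

For (d), follow the nested subwalks containing a given point, and let $I$ be the last one of radius greater than $\rho$. Then $R_I\ge\rho$. The point lies in a part of $I$ of radius at most $\rho$, one end of which is marked on $\Gamma_I$. That end is within $2\rho$ of a marked vertex of a strand of length at least $\rho$.

No parameter of $\Gamma_I$ belongs to three strands. Otherwise two of the three chosen points lie on the same side of it, and the nearer one is marked in both strands, contrary to (c). So the strands have total length $O(\ell)$.

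Finally, a tile containing no marked parameter is a shortest path. Any other tile consists of whole link paths and two end fragments. It is straight if both fragments have length at most $\varepsilon'|J|$. Thus a nonstraight tile $J$ contains an end of a link path longer than $\varepsilon'|J|$. A link of length $\lambda$ accounts in this way for tiles of total length $O(\lambda)$. This proves (b). $\square$

The next lemma is a standard form of quantitative differentiation. The *slope* of a function on a tile is its increase over the tile divided by the length of the tile.

**Lemma 5.** *Let at most $m$ functions $g:\mathbb R\to\mathbb R$ be given, each 1-Lipschitz, and let $J_0$ be a tile. There is a family $\mathcal C$ of subtiles of $J_0$, containing $J_0$ and of total length $O(|J_0|)$, with the following property. Suppose that $J\notin\mathcal C$ is a subtile, $J^*$ is the smallest member of $\mathcal C$ containing it, and $\sigma_g$ is the slope of $g$ on $J^*$. Then, for $u\in J$ and $|v-u|\le|J^*|$,*

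$$|g(v)-g(u)-\sigma_g(v-u)|\le\eta\max(|v-u|,|J|).\tag{4}$$

*Proof.* Let $5J$ be the interval concentric with $J$ and five times as long. Let $\Delta_g(J)$ be the uniform distance from $g$ to the affine functions on $5J$, divided by $|J|$. We use the estimate $\sum_{J\subseteq J_0}\Delta_g(J)^2|J|=O(|J_0|)$ for 1-Lipschitz functions on the line [D85], [J89].

Put $J_0$ in $\mathcal C$ and go through its subtiles from large to small. Add $J$ if $\Delta_g(J)>\eta/5$ for some $g$. Also add $J$ if some slope on $J$ differs by more than $\eta/5$ from the corresponding slope on the smallest member already containing $J$. Tiles of the first kind have total length $O(|J_0|)$ by the cited estimate. So do tiles of the second kind, since the slopes form bounded martingales and martingale differences are orthogonal.

For (4), take the smallest tile $J'\supseteq J$ with $2|J'|\ge|v-u|$. It lies properly inside $J^*$, so it is not in $\mathcal C$. Also $v\in5J'$ and $|J'|\le\max(|v-u|,|J|)$. The left side of (4) is at most $\frac25\eta|J'|+\frac35\eta|v-u|$. $\square$

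**Lemma 6.** *The order of Lemma 3 has ratio $O(M^3)$.*

*Proof.* Fix $S$, and apply Lemma 4 to an optimal closed walk through $S$, of length $\ell$. A *jump* is a pair $e=(x,y)$ of consecutive elements $x\prec y$ of $S$. Its length is $|e|=d(x,y)$. The return from the last element to the first costs at most $\ell$. Since $|S|\le\ell$, the jumps shorter than $4/\theta$ cost $O(\ell)$ in total, and we disregard them.

**Claim 6.1.** *Only $O(M)$ cells of scale $r$ come within $\kappa r/2$ of a given walk of length $O(r)$. Only $O(M)$ jumps of length in $[R,2R]$ have an end within $2\theta R$ of a given walk of length $O(R)$.*

*Proof.* The first neighborhood is covered by $O(1)$ balls of radius $\kappa r$, so Lemma 3(c) applies. For the second assertion take the scale $r\in[R/K,R)$. The jumps in question join different cells of this scale. Each cell is an interval of $\prec$, so at most one jump enters it and at most one leaves it. This proves the claim.

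For a jump $e=(x,y)$, apply Lemma 4(d) with $\theta|e|/8<\rho\le\theta|e|/4$. Each of $x,y$ is within $\theta|e|$ of a marked vertex of a strand of length at least $\rho$. If the two strands differ, the shorter has length between $\theta|e|/8$ and $2|e|$, by Lemma 4(c). By Claim 6.1, such jumps have total length $O(M\ell)$.

Every other jump is assigned to a single strand. Fix a strand $\gamma$, and consider from now on the jumps assigned to it. Such a jump has marked parameters $u_1,u_2$ with
$$d(x,\gamma(u_1))\le\theta|e|,\qquad d(y,\gamma(u_2))\le\theta|e|,\qquad 0.99|e|\le|u_2-u_1|\le1.02|e|.$$
Choose a tile $J_e$ of length at least $|e|/16$ in the middle third of the interval between $u_1$ and $u_2$. For $u\in J_e$, both $x$ and $y$ are within $0.7|e|$ of $\gamma(u)$.

For a tile $J$, write $z(J)=\mathrm{top}(\gamma(J))$. Say that $e$ is *near* $J$ if $J_e\subseteq J$ and
$$d(x,B_{z(J)})\le(A+3)K|e|.$$
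In particular, $e$ is near $J_e$. Fix $b\in B_{z(J)}$ and $R\le16|J|$. By Lemma 4(a), the jumps of length in $[R,2R]$ that start within $O(R)$ of $b$ have their parameters $u_1$ in an interval of length $O(R)$. There are $O(M)$ of them, by Claim 6.1. Summing over $b$ and over powers of two $R$ gives:

(5) *The jumps near $J$ have total length $O(M|J|)$.*

Let $J$ be a straight tile with $|J|\ge16$. Write $z=z(J)=\gamma(u_z)$ with $u_z\in J$. For $b\in B_z$, an integer $u\ge u_z$, and a positive integer $R$ with $u+R\in J$, put
$$E_b(u,R)=1-\frac{d(b,\gamma(u+R))-d(b,\gamma(u))}{R}.$$
For $u<u_z$, use $u-R$ in place of $u+R$. Call $u\in J$ *good* if it satisfies three conditions:

- Its distance from both ends of $J$ is at least $|J|/16$.
- $E_z(u,R)\le\delta_1$ for all $R$.
- For all $b\in B_z$, $i\le k$ and $R'\le R$, if $E_b(u,R)\le3\delta_i$ then $E_b(u,R')\le\delta_{i+1}$.

**Claim 6.2.** *At most $|J|/2$ integers of $J$ are not good.*

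*Proof.* Consider the side $u\ge u_z$; the other side is symmetric. Since $d(b,\gamma(\cdot))$ is 1-Lipschitz, $R\,E_b(u,R)$ is the mass of $[u,u+R]$ under a nonnegative measure $\mu_b$. Recall that a finite family of intervals has a subfamily with the same union that covers each point at most twice.

Straightness gives $\mu_z$ total mass at most $\varepsilon|J|$ on this side. Hence the second condition fails for at most $2\varepsilon|J|/\delta_1=|J|/20$ integers. For fixed $b$ and $i$, the union of the intervals with $E_b\le3\delta_i$ has mass at most $6\delta_i|J|$. The intervals inside this union with $E_b>\delta_{i+1}$ cover length at most $12|J|/\Lambda$. Adding both sides and the two ends gives at most $(1/10+24k(k+1)/\Lambda+1/8)|J|\le|J|/2$. This proves the claim.

Build a family $\mathcal T$ of tiles, starting with the whole strand and processing each member of length at least 16. If the member is not straight, add its two halves. If it is straight, add its maximal subtiles that contain no good integer. By Claim 6.2, the total length $\ell_\gamma$ of $\mathcal T$ is at most twice the combined length of $\gamma$ and its nonstraight tiles. Thus $\sum_\gamma\ell_\gamma=O(\ell)$.

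For a jump $e$, let $J$ be the smallest member of $\mathcal T$ containing $J_e$. Discard $e$ if it is near $J$. By (5), the discarded length is $O(M\ell_\gamma)$. For a remaining jump we have $J\ne J_e$. So $J$ is straight, and $J_e$ contains an integer $u^*$ that is good for $J$.

Put $z=z(J)$. Let $X_0$ be the cell of largest scale that contains $x$ and whose ball avoids $B_z$. Since $e$ is not near $J$, this cell exists and $r(X_0)\ge|e|$. Its ball contains $\gamma(u^*)$, and therefore lies in $D_z\setminus\{z\}$. Its parent's ball meets $B_z$. It follows that $z$ is a candidate of $X_0$. Moreover $A\,r(X_0)<d(o_{X_0},z)\le2r(X_0)+|J|$, so $r(X_0)\le|J|/16$.

**Claim 6.3.** *Let $X$ be a cell of scale $r$, equal to or below $X_0$, that contains both ends of $e$. Then some $a\in L_X\cap L_{X_0}$ satisfies*
$$d(a,\gamma(u^*\pm r))-d(a,\gamma(u^*))\ge0.9r,$$
*with the plus sign if $u^*\ge u_z$ and the minus sign otherwise.*

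*Proof.* Assume $u^*\ge u_z$. We descend from $X_0$ to $X$. At the cell of scale $R$ we maintain a set $H\subseteq B_z$, of some size $i$, and a candidate $a$ that is an ancestor of $z$, such that:

- $E_b(u^*,R')\le\delta_i$ for all $b\in H$ and $R'\le R$;
- some shortest path from $a$ to $\gamma(u^*+R)$ meets $H$.

At $X_0$ take $H=\{z\}$ and $a=z$.

The two conditions show that $d(a,\gamma(\cdot))$ increases by at least $(1-\delta_i)R$ from $u^*$ to $u^*+R$. Both vertices concerned are within $3R$ of the center of the current cell. Let $a'$ be the entry that is kept from the type of $a$. It is an ancestor of $a$, and by (2) its distance increases by at least $(1-\delta_i-2\varepsilon)R\ge0.9R$.

By (1), some shortest path from $a'$ to $\gamma(u^*+R/K)$ passes through a vertex $b'\in B_z$. From $u^*+R/K$ to $u^*+R$, the distance from $b'$ increases at least as much as the distance from $a'$. Hence
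$$E_{b'}(u^*,R)\le\delta_i+2\varepsilon+2/K\le3\delta_i.$$
If $b'\in H$, keep $H$. Otherwise add $b'$ to $H$; the first condition then holds with $\delta_{i+1}$ because $u^*$ is good. In both cases $a'$ serves as the candidate at the next cell.

The entry obtained at $X$ is an ancestor of $z$. Entries added below $X_0$ are proper descendants of $z$, so this entry belongs to $L_{X_0}$. This proves the claim.

**Claim 6.4.** *For fixed $J$, the scales of the distinct cells $X_0$ sum to $O(M|J|)$.*

*Proof.* For each $X_0$ take one jump that produces it, and consider the parameters $v$ within $r(X_0)$ of its $u^*$. They lie in $J$, and
$$(A-3)\,r(X_0)\le d(\gamma(v),B_z)\le(A+4)K\,r(X_0).$$
A given $v$ therefore occurs for only $O(1)$ scales. By Claim 6.1, it occurs for only $O(M)$ cells of each scale. This proves the claim.

Fix $J$ and $X_0$. By Lemma 4(a), the tiles $J_e$ of the corresponding jumps lie in $O(1)$ tiles of length $r(X_0)$. Apply Lemma 5 to each of these tiles and to the functions $d(a,\gamma(\cdot))$ with $a\in L_{X_0}$, extended to 1-Lipschitz functions on $\mathbb R$. By Claim 6.4, the resulting families, taken over all $J$ and $X_0$, have total length $O(M\ell_\gamma)$.

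Let $J^*$ be the smallest member of the appropriate family that contains $J_e$. Discard $e$ if it is near $J^*$. By (5), this discards length $O(M^2\ell_\gamma)$. Each remaining jump has a *label* $(J,X_0,J^*)$. Inequality (4) holds for its tile $J_e$, with slopes $\sigma_a$ $(a\in L_{X_0})$ that depend only on the label.

**Claim 6.5.** *For each label and each integer $u$, only $O(M^2)$ jumps with that label have $u\in J_e$.*

*Proof.* Let $e_0$ be the longest of these jumps, and let $\hat r$ be the scale in $[|e_0|,K|e_0|)$. Then $\hat r\le r(X_0)$. Since $e_0$ is not near $J^*$, we also have $\hat r\le|J^*|$. By Claim 6.1, the jumps start in $O(M)$ cells of scale $\hat r$, and at most one jump leaves each such cell. Fix one of these cells $Y$. Let $\mathcal E$ be the set of our jumps that have both ends in $Y$. It suffices to show that $|\mathcal E|=O(M)$.

Call a cell *relevant* if it is equal to or below $Y$ and contains both ends of some member of $\mathcal E$. We first attach a sign to each relevant cell $X$. Write $r=r(X)$, so that $d(o_X,\gamma(u))\le2r$. Call an entry of $L_X$ *old* if it belongs to $L_{X_0}$. The old entries form an initial segment of $L_X$. By Claim 6.3 and (4), some old entry has $|\sigma_a|\ge1/2$.

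Since $e_0$ is not near $J^*$, the ball $W_X$ avoids $B_{z(J^*)}$. It contains $\gamma(u)$, so $t_X$ is a proper descendant of $z(J^*)$. Follow $\gamma$ within $J^*$ from $u$ toward $z(J^*)$. The first vertex outside $D_{t_X}$ is some $b=\gamma(v)\in N_{t_X}$, and $|v-u|\ge(A-2)r$. By (4), every old entry satisfies
$$\Big|\,|d(a,b)-d(a,o_X)|-|\sigma_a|\,|v-u|\,\Big|\le2\eta\,|v-u|.$$
Using the entry with $|\sigma_a|\ge1/2$, we obtain
$$(1/2-2\eta)\,|v-u|\le d(b,o_X)\le(1+\eta)\,|v-u|.$$
Consequently, whenever an old entry has $\tau_{p+1}\le|\sigma_a|\le\tau_p$ with $1\le p\le P$, the position $p$ is occupied at $X$.

The position $p=p_X$ is unoccupied. So each old entry is either *large*, meaning $|\sigma_a|>\tau_p$, or satisfies $|\sigma_a|<\tau_{p+1}$. Define the sign of $X$ to be the sign of $\sigma_a$ for the first large old entry $a$.

Along a descending chain of relevant cells, the sign can change only when an old entry is deleted, becomes large, or ceases to be large. If an entry can change between large and not large, then $|\sigma_a|\in[\tau_{p'+1},\tau_{p'}]$ for some position $p'$. That position stays occupied as long as the entry survives, and the change occurs only when $p_X$ crosses it. By (3):

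(6) *Along a chain of relevant cells the sign changes at most $m(2km+1)$ times.*

Let the first large entry of $X$ be the $l$th, and put $w=\tau_p/10$. Take any $e=(x,y)\in\mathcal E$, and let $v$ be one of its parameters $u_1,u_2$. By (4), the quotient $\big(f_X(\gamma(v))-f_X(\gamma(u))\big)/(v-u)$ has the sign of $X$, and its absolute value is at least
$$w^l\tau_p-\tau_{p+1}-2w^{l+1}-\eta\ \ge\ w^l\tau_p/2\ \ge\ \tau.$$
The three subtracted terms bound the earlier entries, the later entries, and the errors in (4).

Say that $X$ *agrees* with $e$ if its sign is that of $u_2-u_1$. Let $x''$ be any vertex within $\theta|e|$ of $\gamma(u)$. Since $|v-u|\ge|e|/4$, the values
$$f_X(x),\qquad f_X(x''),\qquad f_X(y)\tag{7}$$
increase in steps of at least $c|e|$ if $X$ agrees with $e$. Otherwise they decrease in steps of at least $c|e|$. The three vertices are within $|e|$ of each other, so Lemma 3(b) applies to any two of them that lie in $X$.

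Now let $e'=(x',y')\in\mathcal E$ satisfy $|e'|\le\theta|e|$. Both $x'$ and $y'$ can serve as $x''$ in (7). Let $X$ be the last cell containing both $x$ and $y$. It agrees with $e$, because $x\prec y$. As we descend from $Y$ to $X$, Lemma 3(b) places the children containing $x'$ and $y'$ between the children containing $x$ and $y$, which coincide. Hence $x',y'\in X$.

Since $e$ and $e'$ are different jumps, either $y\preceq x'$ or $y'\preceq x$. In the first case, let $X'$ be the last cell containing $y$ and $y'$. It lies in $X$, and it contains $x'$ because it is an interval. So $X'$ is relevant. It cannot agree with $e$, for then (7) would give $y'\prec y$. In the second case, the same argument applies to the last cell containing $x'$ and $x$. In both cases the sign changes on the chain from $X$ to the last cell containing both ends of $e'$.

By (6), a sequence of members of $\mathcal E$, each at most $\theta$ times as long as the one before, has $O(1)$ terms. By Claim 6.1, only $O(M)$ members of $\mathcal E$ have length in any interval $[R,2R]$. Thus $|\mathcal E|=O(M)$, which proves the claim.

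Finally, $|e|\le16|J_e|$ and $J_e\subseteq J^*$. By Claim 6.5, the jumps with a given label have total length $O(M^2|J^*|)$. Summing over labels gives $O(M^3\ell_\gamma)$. Summing over strands and adding the discarded jumps gives $T_\prec(S)=O(M^3\ell)$. $\square$

*Proof of Theorem 1.* Lemmas 1, 3 and 6 prove the last assertion, since $M^3=2^{O(\log^*n)}$. Hence the decomposition condition implies the fixed order condition, which in turn implies the weak fixed order condition.

Hajiaghayi, Kleinberg and Leighton [HKL06] prove that every order of the square grid with $n$ vertices has ratio $\Omega((\log n/\log\log n)^{1/6})$. The graph distance and the Euclidean distance on the grid differ by a factor of at most $\sqrt2$, so this holds for either distance. A class with the weak fixed order condition therefore omits some grid, and satisfies the minor condition.

Robertson and Seymour [RS86] prove that the graphs excluding a fixed planar minor have bounded treewidth. Thus the minor condition implies the decomposition condition. $\square$

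We have not proved that $\alpha(G)$ is bounded by a function of the treewidth alone. The dependence on $n$ enters only through Lemma 3(c). A version of that lemma with $M$ depending only on $k$ would give a constant ratio, with no change to the rest of the proof.
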